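\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{crt}{Criterion}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathbb{T}}

\title{A short proof of the Kozachenko--Troshki estimate\\
for the $L_p$ norm of a square Gaussian stochastic process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, based on symmetrization, of the Kozachenko--Troshki
tail estimate for the $L_p$ norm, $p\ge1$, of a square Gaussian process.
The proof yields a smaller bound on a wider range. As a result, the
associated test for the covariance function of a stationary Gaussian
process has a critical value in closed form.
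\end{abstract}

\section{Introduction}\label{sec1}

We give a simpler proof of the inequality on which Kozachenko and Troshki
\cite{KT} base their correlogram test for the covariance function of a
stationary Gaussian process. For a measurable square Gaussian process $Y$
on a measure space $(\T,\mathfrak A,\mu)$ and for $p\ge1$, put
\[
C_p=\int_\T\bigl(\E Y^2(t)\bigr)^{p/2}d\mu(t).
\]
Theorem~2 of \cite{KT} asserts that, if $C_p$ is finite, then
$Y\in L_p(\T)$ almost surely and
\begin{equation}\label{old}
P\Bigl\{\int_\T|Y(t)|^p\,d\mu(t)>\varepsilon\Bigr\}
\le 2\sqrt{1+\frac{\sqrt2\,\varepsilon^{1/p}}{C_p^{1/p}}}\,
\exp\Bigl\{-\frac{\varepsilon^{1/p}}{\sqrt2\,C_p^{1/p}}\Bigr\}
\end{equation}
whenever
$\varepsilon\ge\bigl(\frac p{\sqrt2}+\sqrt{(\frac p2+1)p}\,\bigr)^pC_p$.
Theorem~3 of \cite{KT} is the case where $Y$ is the error of the
correlogram.

Square Gaussian variables and correlograms are treated in the book of
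Buldygin and Kozachenko \cite{BK}, and a test in $L_2$ is due to Kozachenko
and Fedoryanych \cite{KF}. The only earlier proof of \eqref{old} known to us
is the one in \cite{KT}. It takes from \cite{BK} a bound for the Laplace
transform of a square Gaussian variable and converts it into a family of
moment bounds. It then applies the inequalities of Minkowski and Markov,
minimizes over two parameters in turn, and solves a quadratic inequality to
find when the minimizers are admissible.

For a single variable $\zeta$ of the second Wiener chaos, Major \cite{Ma}
obtained from the diagram formula a tail bound with the same exponent and a
constant factor in front. The best constant in
$\|\zeta\|_q\le c_q\|\zeta\|_2$ is given for even $q$ by Janson
\cite[Corollary~7.36]{Ja}; for the other $q>2$ it is listed as open by
Galatan \cite{Ga}. The hypercontractive bound $c_q\le q-1$, $q\ge2$, is too
weak for our purpose, since it leads to $1/e$ in place of $1/\sqrt2$ in the
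exponent. None of these results is used below.

Our aim is to obtain \eqref{old} without the Laplace transform and without
optimization. The idea is to replace $\gamma^2-1$ by $\gamma^2-\eta^2$,
where $\gamma$ and $\eta$ are independent standard normal variables. The
latter difference is distributed as $2\gamma\eta$, so a quadratic form
becomes conditionally Gaussian and its moments can be read off. This is the
classical decoupling of Gaussian chaos; see Kwapie\'n \cite{Kw}, Arcones and
Gin\'e \cite{AG}, and the related rotation argument of Maurey and Pisier
\cite{Pi}. Our observation is that it loses nothing in the exponent and
already gives more than \eqref{old}: the square-root factor disappears and
the range widens to $\varepsilon\ge(\sqrt2\,p)^pC_p$. From the proof of
\eqref{old} in \cite{KT} we keep only the Minkowski--Markov step, which we
apply with one explicit exponent.

Section~\ref{sec2} contains the definitions and the moment bound.
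Section~\ref{sec3} deduces the estimate for the norm, and
Section~\ref{sec4} applies it to the correlogram and states the test.

\section{Square Gaussian random variables and their moments}\label{sec2}

We write $\|\zeta\|_q=(\E|\zeta|^q)^{1/q}$. The letters
$\gamma,\gamma_k,\eta_k$ denote independent standard normal variables.

\begin{defin}[\cite{BK}]\label{def}
Let $\Xi$ be a family of centered jointly Gaussian random variables. The
class $SG_\Xi(\Omega)$ of \emph{square Gaussian} variables consists of the
centered quadratic forms
\[
\bar\xi^{\top}B\bar\xi-\E\,\bar\xi^{\top}B\bar\xi,
\]
where $\bar\xi$ is a finite vector with entries in $\Xi$ and $B$ is a real
matrix, together with their mean-square limits. A process $Y$ is
\emph{square Gaussian} if every $Y(t)$ lies in this class.
\end{defin}

We first recall a standard consequence of Stirling's formula.

\begin{lem}\label{normal}
For every $q>0$ we have $\E|\gamma|^q\le\sqrt2\,(q/e)^{q/2}$.
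\end{lem}

\begin{proof}
Put $r(q)=(e/q)^{q/2}\,\E|\gamma|^q$. Since
$\E|\gamma|^q=2^{q/2}\Gamma(\frac{q+1}2)/\sqrt\pi$, Stirling's formula gives
$r(q)\to\sqrt2$ as $q\to\infty$. Also
$\E|\gamma|^{q+2}=(q+1)\E|\gamma|^q$, so by concavity of the logarithm
\[
\ln\frac{r(q+2)}{r(q)}=\ln(q+1)-\frac12\int_q^{q+2}\ln x\,dx\ge0 .
\]
Hence $r(q)\le\lim_{n}r(q+2n)=\sqrt2$.
\end{proof}

\begin{thm}\label{moments}
If $\zeta\in SG_\Xi(\Omega)$, then for every real $q\ge1$,
\begin{equation}\label{mom}
\E|\zeta|^q\le2\Bigl(\frac{\sqrt2\,q}{e}\Bigr)^q\|\zeta\|_2^q .
\end{equation}
\end{thm}

\begin{proof}
For $q\ge1$ the factor $2(\sqrt2\,q/e)^q$ is increasing, so it is at least
$2\sqrt2/e>1$. This settles the case $q<2$, in which
$\|\zeta\|_q\le\|\zeta\|_2$.

Let $q\ge2$. By Fatou's lemma along an almost surely convergent
subsequence, \eqref{mom} passes to mean-square limits, so it suffices to
treat a centered quadratic form. Represent $\bar\xi$, in law, as a linear
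image of a standard normal vector, and diagonalize the resulting form by an
orthogonal map. We may then assume that
\[
\zeta=\sum_{k=1}^N\lambda_k(\gamma_k^2-1),\qquad
\|\zeta\|_2^2=2\sum_{k=1}^N\lambda_k^2,\qquad \lambda_k\in\mathbb R .
\]
We have
\begin{align}
\|\zeta\|_q
&\le\Bigl\|\sum\lambda_k(\gamma_k^2-\eta_k^2)\Bigr\|_q
 =2\Bigl\|\sum\lambda_k\gamma_k\eta_k\Bigr\|_q
 =2\|\gamma\|_q\Bigl\|\sum\lambda_k^2\gamma_k^2\Bigr\|_{q/2}^{1/2}\notag\\
&\le2\|\gamma\|_q^2\Bigl(\sum\lambda_k^2\Bigr)^{1/2}
 =\sqrt2\,\|\gamma\|_q^2\,\|\zeta\|_2 .\label{chain}
\end{align}
The first step is Jensen's inequality for the expectation over the
$\eta_k$. The second holds because the variables
$(\gamma_k\pm\eta_k)/\sqrt2$ are again independent and standard normal. The
third holds because, given the $\gamma_k$, the sum
$\sum\lambda_k\gamma_k\eta_k$ is centered normal with variance
$\sum\lambda_k^2\gamma_k^2$. The fourth is the triangle inequality in
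$L_{q/2}(\Omega)$. Raising \eqref{chain} to the power $q$ and applying
Lemma~\ref{normal} gives \eqref{mom}.
\end{proof}

\section{A tail bound for the $L_p(\T)$ norm of a square Gaussian process}
\label{sec3}

The next theorem is our form of the Kozachenko--Troshki estimate.

\begin{thm}\label{main}
Let $(\T,\mathfrak A,\mu)$ be a $\sigma$-finite measure space, let $p\ge1$,
and let $Y=\{Y(t),\,t\in\T\}$ be a measurable square Gaussian process with
$C_p=\int_\T(\E Y^2(t))^{p/2}d\mu(t)<\infty$. Then
$J=\int_\T|Y(t)|^p\,d\mu(t)$ is almost surely finite. If $C_p=0$, then $J=0$
almost surely. Otherwise
\begin{equation}\label{new}
P\{J>\varepsilon\}\le
2\exp\Bigl\{-\frac{\varepsilon^{1/p}}{\sqrt2\,C_p^{1/p}}\Bigr\}
\qquad\text{for all }\varepsilon\ge(\sqrt2\,p)^pC_p .
\end{equation}
In particular, \eqref{old} holds on the whole of its stated range.
\end{thm}

\begin{proof}
For $q\ge p$, Minkowski's integral inequality in $L_{q/p}(\Omega)$ and
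Theorem~\ref{moments} give
\[
\E J^{q/p}\le\Bigl(\int_\T\|Y(t)\|_q^p\,d\mu(t)\Bigr)^{q/p}
\le2e^{-q}\bigl(\sqrt2\,q\,C_p^{1/p}\bigr)^q .
\]
This proves the first two assertions. Now take
$q=\varepsilon^{1/p}/(\sqrt2\,C_p^{1/p})$, which is at least $p$ by
assumption. The right-hand side becomes $2e^{-q}\varepsilon^{q/p}$, and
Markov's inequality gives \eqref{new}. Finally, \eqref{new} implies
\eqref{old} because
$\frac p{\sqrt2}+\sqrt{(\frac p2+1)p}>\sqrt2\,p$.
\end{proof}

\begin{remark}
The constant $1/\sqrt2$ in the exponent cannot be increased. If $\T$ is one
point of mass $1$ and $Y=\gamma^2-1$, then, with $q$ as in the proof,
$P\{J>\varepsilon\}=P\{|\gamma^2-1|>2q\}=e^{-q(1+o(1))}$ as $q\to\infty$.
\end{remark}

\begin{remark}
We have spelled out two conventions that are tacit in \cite{KT}. Neither
weakens the result.

First, $\sigma$-finiteness is presupposed there by the use of Minkowski's
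integral inequality, and \eqref{old} can fail without it. For the counting
measure on $[0,1]$ and a uniformly distributed $U$, the process
$Y(t)=(\gamma^2-1)\mathbf 1_{\{t=0\}}+c\,\mathbf 1_{\{t=U\}}$ has
$C_p=2^{p/2}$ and $J\ge c^p$ almost surely, with $c>0$ arbitrary.

Second, limits in probability give the same class in Definition~\ref{def}.
A difference $D$ of two centered quadratic forms satisfies
$\E D^4\le36(\E D^2)^2$ by \eqref{chain}, so
$P\{D^2\ge\frac12\E D^2\}\ge1/144$ by the Paley--Zygmund inequality. Thus a
sequence of such forms that is Cauchy in probability is Cauchy in mean
square.
\end{remark}

\section{An explicit criterion for hypotheses about the covariance function
of a stationary Gaussian process}\label{sec4}

Let $X$ be a measurable centered real stationary Gaussian process with
continuous covariance function $\rho$, observed on $[0,T+A]$, where
$0<T,A<\infty$. Almost all its paths are square integrable on this interval,
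because $\E\int_0^{T+A}X^2(t)\,dt<\infty$. Hence the correlogram
\[
\hat\rho(\tau)=\frac1T\int_0^TX(t+\tau)X(t)\,dt,\qquad0\le\tau\le A,
\]
is well defined, and it is a measurable process by Fubini's theorem. The
following statement contains Theorem~3 of \cite{KT}. The variance is
computed as it is there.

\begin{thm}\label{corr}
Let $p\ge1$ and
\[
C_p=\int_0^A\Bigl(\frac2{T^2}\int_0^T(T-u)
\bigl(\rho^2(u)+\rho(u+\tau)\rho(u-\tau)\bigr)\,du\Bigr)^{p/2}d\tau .
\]
If $C_p>0$, then for all $\varepsilon\ge(\sqrt2\,p)^pC_p$,
\[
P\Bigl\{\int_0^A|\hat\rho(\tau)-\rho(\tau)|^p\,d\tau>\varepsilon\Bigr\}
\le2\exp\Bigl\{-\frac{\varepsilon^{1/p}}{\sqrt2\,C_p^{1/p}}\Bigr\}.
\]
\end{thm}

\begin{proof}
Fix $\tau$ and put $V(t)=X(t+\tau)X(t)-\rho(\tau)$, so that
\[
Y(\tau):=\hat\rho(\tau)-\rho(\tau)=\frac1T\int_0^TV(t)\,dt .
\]
By Isserlis' formula, the mean of a product of four centered jointly
Gaussian variables is the sum, over the three pairings, of the products of
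covariances. Therefore $\E V(t)V(s)=R(t-s)$, where
\[
R(u)=\rho^2(u)+\rho(u+\tau)\rho(u-\tau).
\]
The function $R$ is continuous and even. By Minkowski's integral inequality,
\[
\Bigl\|Y(\tau)-\frac1n\sum_{k=1}^nV(kT/n)\Bigr\|_2
\le\sup_{|h|\le T/n}\sqrt{2\bigl(R(0)-R(h)\bigr)}\longrightarrow0 .
\]
The sums are centered quadratic forms in values of $X$, so $Y$ is square
Gaussian. Moreover,
\[
\E Y^2(\tau)=\frac1{T^2}\int_0^T\!\!\int_0^TR(t-s)\,dt\,ds
=\frac2{T^2}\int_0^T(T-u)R(u)\,du\le2\rho^2(0).
\]
It remains to apply Theorem~\ref{main} on $[0,A]$ with Lebesgue measure.
\end{proof}

Let $\mathbb H$ be the hypothesis that the covariance function of $X$ agrees
on $[0,T+A]$ with a given continuous covariance function $\rho$, and compute
$C_p$ from this $\rho$. For $0<\delta<1$ put
\[
S_\delta=C_p\Bigl(\sqrt2\,\max\Bigl\{p,\ \ln\frac2\delta\Bigr\}\Bigr)^p .
\]
By Theorem~\ref{corr}, the following rule rejects a true hypothesis with
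probability at most $\delta$.

\begin{crt}\label{test}
Reject $\mathbb H$ if
$\int_0^A|\hat\rho(\tau)-\rho(\tau)|^p\,d\tau>S_\delta$, and accept it
otherwise.
\end{crt}

\begin{remark}
The critical value in \cite{KT} is the larger of two numbers: the lower end
of the range of \eqref{old}, and the value of $\varepsilon$, found
numerically, at which the right-hand side of \eqref{old} equals $\delta$.
These exceed $C_p(\sqrt2\,p)^p$ and $C_p(\sqrt2\ln(2/\delta))^p$,
respectively. So Criterion~\ref{test} rejects whenever the criterion of
\cite{KT} does, with the same guaranteed level.
\end{remark}

\begin{ex}
For $p=2$ and $\delta=0.01$ we get
$S_\delta=2(\ln200)^2C_2\approx56.1\,C_2$, whereas \eqref{old} leads to a
critical value of about $87.8\,C_2$.
\end{ex}

\end{document}
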